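\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathrm{Pr}\left[#1\right]}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}

\title{Exact Upper Tail Rates for Bucket Sort and Random Tries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bercea and Even studied the probability that Bucket Sort, on $n$ independent uniform keys, exceeds its expected cost by $cn$. They found the exponent of this probability up to constant factors when $c$ is large enough, and did the same for the external path length of a random trie. We compute such exponents exactly, for every fixed $c>0$.

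When the buckets are sorted by Insertion Sort and moves are counted, we give the exponent with additive error $o(1)$, and hence the probability up to a factor $1+o(1)$. The exponent is $s(\ln s+\ln\ln s-2+o(1))$, where $s=\sqrt{2cn}$. With Quick Sort in the buckets, counting comparisons, it is asymptotically $\sqrt3$ times larger. When the average and worst-case costs of sorting $b$ keys are both asymptotic to $\kappa b\ln b$, the exponent is $nI(c)+o(n)$ for an explicit function $I$. For Merge Sort, $I$ is affine beyond a critical value of $c$.

For the external path length of a trie on independent unbiased bits, the exponent is $nI_\alpha(c)+\frac12\ln n+O(1)$, where $\alpha=n/2^{\lfloor\log_2 n\rfloor}$. The dependence on $\alpha$ cannot be removed: for every large $c$, the exponent divided by $n$ has no limit.
\end{abstract}

\section{Introduction}

Bucket Sort splits $[0,1)$ into $n$ equal intervals, called buckets, and places each of its $n$ keys in the bucket that contains it. It then runs an \emph{inner algorithm} on each bucket and concatenates the results. Throughout, the keys are independent and uniform. The textbook version uses Insertion Sort as the inner algorithm and takes linear expected time~\cite{CLRS}. We ask how unlikely it is that the cost exceeds its expectation by a linear amount.

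Let $C_b\ge0$ be the cost of the inner algorithm on $b$ keys in uniformly random order. We assume throughout that this cost depends only on the relative order of the keys and on independent coin flips, that $C_0=0$, and that $C_b\le Kb^2$ for a constant $K$. Let $T$ be the sum of these costs over the buckets. Placing the keys and concatenating the buckets take a fixed number of steps, which we do not count.

\medskip\noindent\textbf{Rate of the upper tail.}
Following Bercea and Even~\cite{BE}, the \emph{rate} of a random variable $Y$ is
\[
R_Y(t)\triangleq-\ln\Prob{Y\ge\E Y+t}.
\]
We write $R$ for the rate of $T$, and $R_0$ for the rate of the nonvoid external path length of a random trie (defined in Section~\ref{sec:prelim}). We write $\log$ for the logarithm to base $2$. Unless stated otherwise, $c>0$ is fixed and $n\to\infty$.

The three main theorems of~\cite{BE} hold for $c$ above a threshold. They state that $R(cn)=\Theta(\sqrt n\log n)$ when a bucket of $b$ keys costs $\Theta(b^2)$, that $R(cn)=\Theta(n)$ when it costs $\Theta(b\log b)$, and that $R_0(cn)=\Theta(n)$.

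\subsection{Our Contributions}

We sharpen all three theorems. The first result determines the tail probability of the textbook algorithm up to a factor $1+o(1)$. For $\beta\ge3$, let
\begin{equation}\label{eq:taur}
\tau(\beta)\triangleq e^{2\beta}\Big(\frac1{2\beta^2}-\frac1{\beta^3}+\frac{\pi^2}{6\beta^4}\Big),
\qquad
r(\beta)\triangleq e^{\beta}\Big(1-\frac3\beta+\frac{\pi^2}{3\beta^2}\Big).
\end{equation}
The function $\tau$ increases to infinity.

\begin{theorem}\label{thm:ins}
Let the inner algorithm be Insertion Sort, charged one unit per move (that is, per inversion). Fix $c>0$ and let $\beta$ solve $\tau(\beta)=cn$. Then
\[
R(cn)=r(\beta)-\frac5{36}\,n\beta^4e^{-2\beta}+\beta+\ln\frac{\sqrt{2\pi}\,\beta}{n}+c+1+o(1).
\]
In particular, $R(cn)=s\,(\ln s+\ln\ln s-2+o(1))$, where $s=\sqrt{2cn}$.
\end{theorem}

The deviation is caused by one bucket with about $s$ keys, which arrive in nearly reversed order. The $\ln\ln s$ term is the price of this order. The proof tilts the number of inversions with a parameter that depends on the size of the bucket. The resulting Chernoff exponents are the tangent lines of a single concave function, so all bucket sizes can be handled together.

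For other inner algorithms, let $B$ be a Poisson variable of mean $1$, and let $W$ be the cost of a bucket with $B$ keys. Put $w\triangleq\E W$ and $q(x)\triangleq-\ln\Prob{W\ge x}$.

\begin{theorem}\label{thm:quad}
Fix $c>0$.
\begin{enumerate}
\item Every inner algorithm satisfies $R(cn)=\Omega(\sqrt n\log n)$. If it is deterministic and has worst-case cost $\Theta(b^2)$, then $R(cn)=\Theta(\sqrt n\log n)$.
\item If $q(x)\sim\gamma\sqrt x\ln x$ for some $\gamma>0$, then $R(cn)\sim\gamma\sqrt{cn}\,\ln n$.
\item For Quick Sort with uniformly random pivots, charged per comparison, $R(cn)\sim\sqrt{3cn/2}\,\ln n$.
\end{enumerate}
\end{theorem}

For inner algorithms of cost about $b\log b$ we obtain the leading constant, and for Merge Sort a phase transition.

\begin{theorem}\label{thm:blogb}
Suppose that $\E C_b$ and the worst-case cost on $b$ keys are both $(\kappa+o(1))\,b\ln b$, where $\kappa>0$. Let
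\[
\Lambda(\theta)\triangleq\min_{a\in\mathbb R}\ln\E\,e^{\theta W+a(B-1)},\qquad
I(c)\triangleq\sup_{0\le\theta<1/\kappa}\big(\theta(w+c)-\Lambda(\theta)\big).
\]
For every $c>0$ we have $0<I(c)<\infty$ and $R(cn)=nI(c)+o(n)$.

Suppose in particular that the inner algorithm is a comparison sort, charged per comparison, with worst case at most $b\log b-b/2+O(1)$. (Top-down Merge Sort is an example.) Then there is a finite $c_*>0$ such that $I$ is strictly convex on $(0,c_*]$ and affine with slope $\ln2$ on $[c_*,\infty)$.
\end{theorem}

The last result concerns tries. The expected external path length is known to be $n\log n+\nu(n)\,n+O(1)$, where $\nu$ is continuous, is not constant, and satisfies $\nu(2x)=\nu(x)$~\cite[Section 6.3]{Knuth}.

\begin{theorem}\label{thm:trie}
Consider the trie on $n$ strings of independent unbiased bits. Write $n=\alpha2^m$ with $m$ an integer and $1\le\alpha<2$. For every $c>0$,
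\[
R_0(cn)=nI_\alpha(c)+\tfrac12\ln n+O(1),
\]
where $I_\alpha$ is defined in Eq.~\eqref{eq:Ialpha}. This function is positive, analytic and strictly convex in $c>0$, and $I_{2\alpha}=I_\alpha$. For fixed $\alpha$ and $c\to\infty$,
\begin{equation}\label{eq:largec}
I_\alpha(c)=\frac{\ln2}{2}\big(c+\nu(\alpha)\big)-\frac12\ln c+o(1).
\end{equation}
The sequence $R_0(cn)/n$ has no limit, unless $c$ lies in a certain bounded discrete subset of $(0,\infty)$.
\end{theorem}

The proof also gives the probability itself up to a factor $1+o(1)$; see Eq.~\eqref{eq:BR}. Theorem~\ref{thm:trie} applies equally to radix exchange sort, whose number of bit inspections is the external path length.

\subsection{Related Work}

The closest work is~\cite{BE}, and we know of no sharper bounds on these rates for Insertion Sort, Quick Sort, Merge Sort or tries. Central limit theorems for bucket algorithms were proved by Mahmoud, Flajolet, Jacquet and R\'egnier~\cite{MFJR}. For the variance and the limit law of the external path length, see~\cite{JR,FHZ}.

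The analysis in~\cite{BE} replaces the cost by $\sum_jB_j^2$ or $\sum_jB_j\log B_j$, where $B_j$ is the occupancy of bucket $j$. Such deterministic functions of the occupancies are called decomposable statistics, and their large deviations have a literature of their own~\cite{Kol,Mir}. We claim no novelty for these special cases of Theorems~\ref{thm:quad} and~\ref{thm:blogb}. The occupancies alone do not determine the rate of an actual algorithm, as Section~\ref{sec:discussion} shows.

The principle that one large summand causes a deviation, and the truncation argument behind Lemma~\ref{lem:nolarge}, go back to Nagaev~\cite{Nag}. Klein, Lagnoux and Petit~\cite{KLP} used them for conditioned sums in linear probing. Gamboa, Klein and Prieur~\cite{GKP} proved a large deviation principle for conditioned sums whose summands have all exponential moments. That hypothesis fails in Theorem~\ref{thm:blogb}, but the strictly convex part of $I$ is obtained by the same kind of tilting.

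Saddle-point estimates for inversions in a permutation of given length appear in~\cite{LP}. Our treatment of the trie recurrence adapts the analysis of iterated polynomials by Aho and Sloane~\cite{AS} and by Flajolet and Odlyzko~\cite{FO}. The step from a local estimate to a tail estimate is that of Bahadur and Ranga Rao~\cite{BR}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:red} reduces Bucket Sort to independent buckets. Theorem~\ref{thm:trie} is proved in Section~\ref{sec:trie} and Theorem~\ref{thm:ins} in Section~\ref{sec:ins}. Section~\ref{sec:final} proves Theorems~\ref{thm:quad} and~\ref{thm:blogb}, except for the statement on Quick Sort, which is proved in Section~\ref{sec:discussion}. The local limit theorems that we use are in Appendix~\ref{app:llt}.

\section{Preliminaries and Definitions}\label{sec:prelim}

\textbf{Bucket Sort.}
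Let $\mu\triangleq\E T$. Given the occupancies, the relative orders of the keys in different buckets are independent and uniform, so the bucket costs are independent. A bucket holds $b$ keys with a probability that is at most $1/b!$ and tends to $e^{-1}/b!$. By dominated convergence, $\mu=nw+o(n)$. We often use the bound $\Prob{B\ge b}\le1/b!$, which also shows that all moments of $W$ are finite.

\medskip\noindent\textbf{Tries.}
Take $n$ infinite strings of independent unbiased bits. Cut each string to its shortest prefix that is not a prefix of any other string. The \emph{nonvoid external path length} $P_n$ is the total length of these prefixes, and $\mu_0\triangleq\E P_n$. Thus $P_0=P_1=0$. For $n\ge2$, splitting on the first bit shows that $P_n$ is distributed as
\begin{equation}\label{eq:split}
n+P_{k}+P'_{n-k},
\end{equation}
where $k$ is binomial with parameters $n$ and $1/2$, and the two path lengths are independent given $k$.

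\medskip\noindent\textbf{Notation.}
We write $\E[Y;\calE]$ for $\E[Y\mathbf 1_{\calE}]$, and $\phi$ for the standard normal density. Implicit constants may depend on $c$ and on the inner algorithm.

\section{Reductions}\label{sec:red}

\subsection{Independent Buckets}

From now on, $(B_j,W_j)$ for $j\ge1$ are independent copies of $(B,W)$. Let $N_k\triangleq\sum_{j\le k}B_j$ and $S_k\triangleq\sum_{j\le k}W_j$. Independent Poisson variables conditioned on their sum are multinomial, which gives the following.

\begin{observation}\label{obs:poisson}
For every $x$,
$\Prob{T\ge x}=\Prob{S_n\ge x,\ N_n=n}/\Prob{N_n=n}$, and $\Prob{N_n=n}\sim(2\pi n)^{-1/2}$.
\end{observation}

\subsection{Lower Bounding the Rate}

Let $L\triangleq n^{1/5}$. Since $e^v\le1+v+v^2$ for $v\le1$,
\begin{equation}\label{eq:small}
\E[e^{\lambda W};W\le L]\le1+\lambda w+\lambda^2\E W^2\qquad(0\le\lambda\le1/L).
\end{equation}
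The next lemma bounds the probability of a deviation in which no bucket is very expensive.

\begin{lemma}\label{lem:nolarge}
Let $\psi$ be differentiable, with $\psi(v)\sim\gamma\sqrt v\ln v$ for some $\gamma>0$ and $v\psi'(v)\sim\psi(v)/2$. Suppose that $q(v)\ge\psi(v)-O(\ln v)$. If $x,y=\Theta(n)$ are positive, then
\[
\Prob{S_n\ge nw+y,\ \max_{j\le n}W_j\le x}\le\exp\big(-y\,\psi(x)/x+O(\ln^2n)\big).
\]
\end{lemma}

\begin{proof}
Choose a constant $A$ such that $\psi_0(v)\triangleq\psi(v)-A\ln v$ satisfies $q(v)\ge\psi_0(v)+10\ln v$ for large $v$. The ratio $\psi_0(v)/v$ is eventually decreasing. Put $\lambda\triangleq\psi_0(x)/x=\Theta(n^{-1/2}\ln n)$. Then $q(v)\ge\lambda v+2\ln n$ for $L\le v\le x$.

Cover $[L,x]$ by $O(n)$ unit intervals. Each contributes $O(n^{-2})$ to $\E[e^{\lambda W};L<W\le x]$. With Eq.~\eqref{eq:small}, this gives $\E[e^{\lambda W};W\le x]\le\exp(\lambda w+O(\lambda^2))$. By Markov's inequality, the probability in the lemma is at most $\exp(-\lambda y+O(n\lambda^2))$.
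\end{proof}

\subsection{Upper Bounding the Rate}

\begin{observation}\label{obs:plant}
For $1\le b<n$, $k=n-b$ and all $x,x'$,
\[
\Prob{T\ge x+x'}\ge e^{-b}\,\Prob{B=b,\ W\ge x}\,\Prob{N_k=k,\ S_k\ge x'}.
\]
\end{observation}

\begin{proof}
In Observation~\ref{obs:poisson}, put $b$ keys in one bucket, leave $b-1$ buckets empty, and put $k$ keys in the other $k$ buckets.
\end{proof}

\section{The Upper Tail of the External Path Length}\label{sec:trie}

\subsection{The Generating Function}

Let
\[
G(z,u)\triangleq\sum_{k\ge2}\E[u^{P_k}]\,\frac{z^k}{k!}.
\]
This is a power series in $z$ and $u$ with nonnegative coefficients. Write $y=uz/2$. By Eq.~\eqref{eq:split}, $G(z,u)=(1+y+G(y,u))^2-1-2y$, that is,
\begin{equation}\label{eq:func}
G(z,u)=G(y,u)^2+2(1+y)\,G(y,u)+y^2.
\end{equation}

\begin{claim}\label{cl:finite}
Let $z>0$ and $0<u<\sqrt2$, and put $\delta\triangleq1-u^2/2$. Then $\ln(1+G(z,u))\le e^{3z}z^2/(2\delta)$.
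\end{claim}

\begin{proof}
Let $G^{(d)}$ be the contribution to $G$ of the tries of height at most $d$, and let $H_d\triangleq\ln(1+G^{(d)})$. We suppress the argument $u$. Then $G^{(0)}=0$, and as in Eq.~\eqref{eq:func},
\[
1+G^{(d+1)}(z)=\big(1+G^{(d)}(y)\big)^2+2y\,G^{(d)}(y)+y^2.
\]
Using $v/(1+v)\le\ln(1+v)\le v$, we get $H_{d+1}(z)\le2(1+y)H_d(y)+y^2$. Let $z_k\triangleq z(u/2)^k$, so that $\sum_{k\ge1}z_k\le3z$. Iteration gives
\[
H_d(z)\le\sum_{k\ge1}z_k^2\prod_{1\le i<k}2(1+z_i)\le\frac{e^{3z}z^2}{2}\sum_{k\ge1}(u^2/2)^k\le\frac{e^{3z}z^2}{2\delta}.
\]
Now let $d\to\infty$.
\end{proof}

Hence $G$ is holomorphic for $z\in\mathbb C$ and $|u|<\sqrt2$. Let $\theta_*\triangleq\frac12\ln2$ and $\calD\triangleq\mathbb R\times(-\infty,\theta_*)$. For $\xi=(a,\theta)\in\mathbb C^2$ with real part in $\calD$, define $y_j\triangleq e^a(2e^{-\theta})^j$ and
\begin{equation}\label{eq:Gj}
G_j(\xi)\triangleq G(y_j,e^\theta)=\sum_{k\ge2}\sum_{\ell\in\mathbb Z}\frac{2^{jk}}{k!}\,\Prob{P_k-jk=\ell}\,e^{ak+\theta\ell}.
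\end{equation}
Eq.~\eqref{eq:func} becomes
\begin{equation}\label{eq:rec}
G_{j+1}=G_j^2+2(1+y_j)\,G_j+y_j^2.
\end{equation}
For real $\xi$, let $V_j$ be the random point of $\mathbb Z^2$ that equals $(k,\ell)$ with probability proportional to the $(k,\ell)$ term of Eq.~\eqref{eq:Gj}. Its characteristic function is $\chi_j(\omega)=G_j(\xi+i\omega)/G_j(\xi)$. The next lemma says that $V_j$ behaves like a sum of $2^j$ independent vectors.

\begin{lemma}\label{lem:Phi}
The limit $\Phi\triangleq\lim_j2^{-j}\ln G_j$ exists on $\calD$. For every compact $\calK\subset\calD$:
\begin{enumerate}
\item $\Phi$ extends holomorphically to a complex neighborhood of $\calK$, on which $G_j=(1+o(1))\exp(2^j\Phi)$ uniformly.
\item The Hessian $\Phi''$ is positive definite on $\calK$.
\item For every $\eta>0$, $|\chi_j(\omega)|=O(4^{-j})$ uniformly for $\xi\in\calK$ and $\eta\le\|\omega\|_\infty\le\pi$.
\end{enumerate}
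\end{lemma}

\begin{proof}
(1) Let $A\ge1$ bound $|2e^{-\theta}|$ near $\calK$, and let $\eps_j\triangleq(1+|y_j|)/|G_j|$. On $\calK$ we have $y_j\to\infty$ uniformly and $G_{j+1}\ge y_j^2$, so $\eps_j\to0$ uniformly. Fix $j_0$ and a complex neighborhood $U$ of $\calK$ on which $\eps_{j_0}<1/(8A)$ and $\operatorname{Re}G_{j_0}>0$.

Write $G_{j+1}=G_j^2(1+\zeta_j)$. If $\eps_j\le1/(8A)$, then Eq.~\eqref{eq:rec} gives $|\zeta_j|\le3\eps_j\le3/8$, and so $\eps_{j+1}\le2A\eps_j^2\le\eps_j/4$. By induction, $\zeta_j=O(4^{-j})$ on $U$. With principal logarithms, the function
\[
\Phi=2^{-j_0}\ln G_{j_0}+\sum_{j\ge j_0}2^{-j-1}\ln(1+\zeta_j)
\]
is holomorphic on $U$ and satisfies $G_j=\exp(2^j\Phi+O(4^{-j}))$. This also proves that the limit exists.

(2) Let $\xi\in\calK$. All terms in Eq.~\eqref{eq:rec} are series in $e^a$ and $e^{\pm\theta}$ with nonnegative coefficients. Hence the law of $V_{j+1}$ is a mixture in which the sum of two independent copies of $V_j$ has weight $p_j\triangleq1/(1+\zeta_j)$. It follows that $\operatorname{Cov}V_{j+1}\succeq2p_j\operatorname{Cov}V_j$. The product $p\triangleq\prod_{j\ge0}p_j$ is bounded away from $0$ on $\calK$.

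The matrix $\operatorname{Cov}V_j$ is the Hessian of $\ln G_j$. By (1) and Cauchy's estimates, $\Phi''=\lim2^{-j}\operatorname{Cov}V_j\succeq p\operatorname{Cov}V_0$. The support of $V_0$ contains $(2,2)$, $(3,7)$ and $(3,8)$, whose differences generate $\mathbb Z^2$. So $\operatorname{Cov}V_0$ is positive definite.

(3) By the same fact about the support, $|\chi_0|$ is bounded away from $1$ on the compact set in question. The mixture gives
\[
|\chi_{j+1}|\le p_j|\chi_j|^2+1-p_j.
\]
Thus $1-|\chi_{j+1}|\ge p_j(1-|\chi_j|)$, and there is an $\eps>0$ such that $|\chi_j|\le1-\eps$ for all $j$. Then $|\chi_{j+1}|\le(1-\eps)|\chi_j|+O(4^{-j})$, so $\chi_j\to0$ uniformly. For large $j$ we therefore have $|\chi_{j+1}|\le|\chi_j|/8+O(4^{-j})$, which proves (3).
\end{proof}

\subsection{The Rate Function}

Eq.~\eqref{eq:rec} gives $1+G_{j+1}\ge(1+G_j)^2$ on $\calD$, and hence $\Phi\ge\ln(1+G_0)$. So $\Phi$ is positive and grows faster than linearly as $a\to\infty$. For $\alpha>0$ and $\theta<\theta_*$ we may therefore define
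\begin{equation}\label{eq:Lalpha}
\Lambda_\alpha(\theta)\triangleq\ln\alpha-1+\min_{a\in\mathbb R}\Big(\frac{\Phi(a,\theta)}{\alpha}-a\Big).
\end{equation}
By Lemma~\ref{lem:Phi} and the implicit function theorem, the minimizer is unique and analytic in $(\alpha,\theta)$, and $\Lambda_\alpha''>0$. At the minimizer,
\begin{equation}\label{eq:grad}
\nabla\Phi=\big(\alpha,\ \alpha\Lambda_\alpha'(\theta)\big).
\end{equation}
Since $G(z,1)=e^z-1-z$, we have $\Phi(a,0)=e^a$. So for $\theta=0$ the minimizer is $\ln\alpha$, and $\Lambda_\alpha(0)=0$. Define
\begin{equation}\label{eq:Ialpha}
\Lambda^*_\alpha(x)\triangleq\sup_{0\le\theta<\theta_*}\big(\theta x-\Lambda_\alpha(\theta)\big),\qquad
I_\alpha(c)\triangleq\Lambda_\alpha^*\big(\Lambda_\alpha'(0)+c\big).
\end{equation}
The identity $G_{j+1}(a,\theta)=G_j(a+\ln2-\theta,\theta)$ gives $\Phi(a+\ln2-\theta,\theta)=2\Phi(a,\theta)$. Hence $\Lambda_{2\alpha}(\theta)=\Lambda_\alpha(\theta)+\theta$ and $I_{2\alpha}=I_\alpha$.

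\begin{claim}\label{cl:steep}
Fix $\alpha$. As $\theta\uparrow\theta_*$, we have $\Lambda_\alpha(\theta)=\frac12\ln\frac{\alpha}{2e(\theta_*-\theta)}+o(1)$.
\end{claim}

\begin{proof}
Let $u=e^\theta\ge1$ and $\delta=1-u^2/2\sim2(\theta_*-\theta)$. Fix $v>0$ and let $z=e^a=\sqrt{\delta v}$. We show that $\Phi(a,\theta)\to v/2$.

The numbers $F_j\triangleq1+y_j+G_j$ satisfy $F_{j+1}=F_j^2-2y_j+y_{j+1}\le F_j^2$. By Claim~\ref{cl:finite},
\[
\Phi\le\ln F_0\le z+e^{3z}z^2/(2\delta)\longrightarrow v/2 .
\]
For the other direction, note that $\E u^{P_2}=\sum_{d\ge1}2^{-d}u^{2d}=(1-\delta)/\delta$. Apply $1+G(z,u)\ge(1+G(uz/2,u))^2$ a total of $k$ times, and keep only the term of $G$ with two strings. This gives
\[
\Phi\ge\ln(1+G(z,u))\ge2^k\ln\big(1+v\,2^{-k-1}(1-\delta)^{k+1}\big).
\]
Letting $\delta\to0$ and then $k\to\infty$ shows that $\liminf\Phi\ge v/2$.

Thus the functions $\Phi/\alpha-a+\frac12\ln\delta$, which are convex in $\ln v$, converge pointwise to $v/(2\alpha)-\frac12\ln v$. The limit tends to infinity at both ends, so the minima converge as well. Their limit is $\frac12-\frac12\ln\alpha$, and the claim follows from Eq.~\eqref{eq:Lalpha}.
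\end{proof}

In particular, $\Lambda_\alpha'$ maps $(0,\theta_*)$ onto $(\Lambda'_\alpha(0),\infty)$. So $I_\alpha(c)$ is positive, analytic in $(\alpha,c)$, and strictly convex in $c>0$.

\begin{claim}\label{cl:mean}
If $n=\alpha2^m$ with $1\le\alpha<2$, then $\mu_0=mn+n\Lambda_\alpha'(0)+O(1)$. Hence $\Lambda'_\alpha(0)=\nu(\alpha)+\log\alpha$.
\end{claim}

\begin{proof}
Let $N$ be Poisson with mean $n$. At $\xi=(\ln\alpha,0)$, the vector $V_m$ is distributed as $(N,P_N-mN)$ conditioned on $N\ge2$. By Lemma~\ref{lem:Phi} and Cauchy's estimates, its mean is $2^m\nabla\Phi+o(1)$. So Eq.~\eqref{eq:grad} gives $\E P_N=mn+n\Lambda_\alpha'(0)+o(1)$.

The prefix of a string is longer than $k$ exactly when another string shares its first $k$ bits. Summing over $p\in\{1,\frac12,\frac14,\dots\}$, we get
\[
\mu_0=n\sum_p\big(1-(1-p)^{n-1}\big),\qquad\E P_N=n\sum_p\big(1-e^{-np}\big).
\]
Corresponding summands differ by at most $(p+np^2)e^{-(n-1)p}$. Hence $\mu_0-\E P_N=O(1)$.
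\end{proof}

\subsection{Proof of Theorem~\ref{thm:trie}}

Let $M\triangleq2^m$, $\ell\triangleq\lceil\mu_0+cn\rceil-mn$ and $x\triangleq\ell/n$. By Claim~\ref{cl:mean}, $x=\Lambda_\alpha'(0)+c+O(1/n)$. Let $\theta$ solve $\Lambda_\alpha'(\theta)=x$, let $a$ be the minimizer in Eq.~\eqref{eq:Lalpha}, and put $\xi=(a,\theta)$. The point $\xi$ depends continuously on $(\alpha,x)$, and $\alpha\in[1,2]$. So for large $n$ it stays in a compact subset of $\mathbb R\times(0,\theta_*)$. By Eq.~\eqref{eq:grad}, $M\nabla\Phi(\xi)=(n,\ell)$.

Eq.~\eqref{eq:Gj} gives
\[
\Prob{P_n\ge\mu_0+cn}=\frac{n!}{M^n}\,G_m(\xi)\,e^{-an-\theta\ell}\sum_{k\ge0}e^{-\theta k}\,\Prob{V_m=(n,\ell+k)}.
\]
By Lemma~\ref{lem:Phi}, the local limit theorem (Lemma~\ref{lem:llt}) applies to $V_m$, with center $(n,\ell)$ and matrix $\Phi''(\xi)$. The probabilities in the sum are therefore $O(1/M)$ uniformly in $k$. For each fixed $k$ they are asymptotic to $1/(2\pi M\sqrt{\det\Phi''(\xi)})$. Also $n!/M^n\sim\sqrt{2\pi n}\,(\alpha/e)^n$ and $G_m(\xi)\sim e^{n\Phi(\xi)/\alpha}$. Altogether,
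\begin{equation}\label{eq:BR}
\Prob{P_n\ge\mu_0+cn}\sim\frac{\alpha\,\exp(-n\Lambda^*_\alpha(x))}{(1-e^{-\theta})\sqrt{2\pi n\det\Phi''(\xi)}}.
\end{equation}
The function $\Lambda_\alpha^*$ is $\theta_*$-Lipschitz, so $n\Lambda^*_\alpha(x)=nI_\alpha(c)+O(1)$. This proves the formula for $R_0(cn)$.

Now fix $\alpha$ and let $x\to\infty$. The maximizer in Eq.~\eqref{eq:Ialpha} tends to $\theta_*$, so Claim~\ref{cl:steep} gives
\[
\Lambda_\alpha^*(x)=\sup_{\eps>0}\Big((\theta_*-\eps)x+\frac12\ln\frac{2e\eps}{\alpha}\Big)+o(1)=\theta_*(x-\log\alpha)-\frac12\ln x+o(1).
\]
Setting $x=c+\nu(\alpha)+\log\alpha$ yields Eq.~\eqref{eq:largec}.

Finally, choose $\alpha_1,\alpha_2\in[1,2)$ with $\nu(\alpha_1)\ne\nu(\alpha_2)$. The analytic function $I_{\alpha_1}(c)-I_{\alpha_2}(c)$ has a nonzero limit as $c\to\infty$, so its zeros form a bounded discrete subset of $(0,\infty)$. Along the sequence $n=\lceil\alpha_i2^m\rceil$, the ratio $R_0(cn)/n$ tends to $I_{\alpha_i}(c)$. This completes the proof.\qed

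\section{The Rate of Bucket Sort with Insertion Sort}\label{sec:ins}

\subsection{Preliminaries}

The number of inversions $C_b$ is distributed as $U_1+\dots+U_b$, where the $U_i$ are independent and $U_i$ is uniform on $\{0,\dots,i-1\}$~\cite[Section 5.1.1]{Knuth}. Its mean is $b(b-1)/4$ and its variance is $b(b-1)(2b+5)/72$. Hence $w=1/4$ and $\mu=(n-1)/4$.

Define $\rho$ by $\rho(\tau(\beta))\triangleq r(\beta)$ for $\beta\ge3$. Differentiating Eq.~\eqref{eq:taur} gives $r'(\beta)=e^\beta g(\beta)$ and $\tau'(\beta)=\beta^{-2}e^{2\beta}g(\beta)$, where
\[
g(\beta)=1-\frac3\beta+\frac{3+\pi^2/3}{\beta^2}-\frac{2\pi^2}{3\beta^3}>0 .
\]
So $\rho'(\tau(\beta))=\beta^2e^{-\beta}$, and $\rho$ is increasing and concave. As $x\to\infty$,
\begin{equation}\label{eq:rho}
\rho(x)\sim\sqrt{x/2}\,\ln x,\qquad\rho'(x)\sim\frac{\rho(x)}{2x},\qquad\rho''(x)\sim-\frac{\rho'(x)}{2x}.
\end{equation}

For real $b\ge7$, let $\beta_b\ge3$ solve $e^\beta/\beta=b$, and put $t_b\triangleq\tau(\beta_b)$ and $h_b\triangleq\beta_b/b$. Then
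\begin{equation}\label{eq:param}
t_b=b^2\Big(\frac12-\frac1{\beta_b}+\frac{\pi^2}{6\beta_b^2}\Big),\qquad
\rho(t_b)=b\Big(\beta_b-3+\frac{\pi^2}{3\beta_b}\Big),\qquad
\rho'(t_b)=h_b,
\end{equation}
and $dt_b/db\sim b$. By concavity, the gap between $\rho$ and its tangent at $t_b$ is nonnegative:
\begin{equation}\label{eq:gap}
D_b(x)\triangleq\rho(t_b)+h_b(x-t_b)-\rho(x)=-\int_{t_b}^x(x-v)\,\rho''(v)\,dv\ge0.
\end{equation}

Let $t\triangleq cn$, and let $b_*$ be the real number with $t_{b_*}=t$. We abbreviate $\beta=\beta_{b_*}$ and $h=h_{b_*}$, and we put
\[
\Delta\triangleq n^{0.55},\qquad J\triangleq\{b\in\mathbb Z:|b-b_*|\le n^{0.3}\}.
\]
Note that $b_*\sim\sqrt{2cn}$ and $h=\Theta(n^{-1/2}\ln n)$. By Eq.~\eqref{eq:rho},
\begin{equation}\label{eq:shift}
\rho(t\pm\Delta)=\rho(t)\pm h\Delta+o(1),\qquad h\Delta=\Theta(n^{0.05}\ln n).
\end{equation}

\subsection{The Tail of One Bucket}

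For an integer $b\ge7$, let $Z_b\triangleq\E[e^{h_bW};B=b]$.

\begin{claim}\label{cl:Z}
As $b\to\infty$, $Z_b\sim(2\pi)^{-1/2}\exp\big(h_bt_b-\rho(t_b)-\beta_b/2-1\big)$.
\end{claim}

\begin{proof}
We have
\[
Z_b=\frac{e^{-1}}{(b!)^2}\,\frac{e^{h_bb(b+1)/2}}{(e^{h_b}-1)^b}\prod_{i=1}^b(1-e^{-h_bi}).
\]
Since $\sum_{i>b}e^{-h_bi}\le e^{-\beta_b}/h_b=\beta_b^{-2}\to0$, the product may be extended to all $i\ge1$. The functional equation of the Dedekind eta function~\cite[Chapter 3]{Apo} gives
\[
\sum_{i\ge1}\ln(1-e^{-\lambda i})=-\frac{\pi^2}{6\lambda}+\frac12\ln\frac{2\pi}{\lambda}+o(1)\qquad(\lambda\downarrow0).
\]
Also $b\ln(e^{h_b}-1)=b\ln h_b+\beta_b/2+o(1)$. Using Stirling's formula and $b^2h_b=e^{\beta_b}$, we obtain
\[
\ln Z_b=b\Big(-\frac{\beta_b}2+2-\frac{\pi^2}{6\beta_b}\Big)-\frac{\beta_b}2-1-\frac12\ln(2\pi)+o(1).
\]
By Eq.~\eqref{eq:param}, the first term equals $h_bt_b-\rho(t_b)$.
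\end{proof}

\begin{claim}\label{cl:tail}
We have $q(x)\ge\rho(x)-O(\ln x)$ as $x\to\infty$. Moreover,
\[
\Prob{W\ge t-\Delta,\ B\notin J}\le\exp\big(-\rho(t)-\Omega(n^{0.1})\big).
\]
\end{claim}

\begin{proof}
Let $x$ be large. By Markov's inequality and Claim~\ref{cl:Z}, for all $b\ge7$,
\[
\Prob{B=b,\ W\ge x}\le Z_be^{-h_bx}=O\big(e^{-\rho(x)-D_b(x)}\big).
\]
Buckets with $b\le6$ cost less than $x$, and $\Prob{B>x}=e^{-\Omega(x)}$. Summing over $7\le b\le x$ gives the first statement.

For the second, take $x=t-\Delta$. If $b\notin J$, then $|t_b-x|=\Omega(n^{0.8})$. Since $|\rho''|=\Omega(n^{-3/2})$ on $[t/2,2t]$, Eq.~\eqref{eq:gap} gives $D_b(x)=\Omega(n^{0.1})$. Now sum over $b$ and use Eq.~\eqref{eq:shift}.
\end{proof}

For $b\in J$ we need a precise estimate. Let $p_b(k)$ be the probability distribution proportional to $e^{h_bk}\Prob{C_b=k}$, and let $m_b$ and $\sigma_b^2$ be its mean and variance. Then
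\begin{equation}\label{eq:A}
\Prob{B=b,\ W\ge x}=Z_b\,e^{-h_bx}A_b(x),\qquad A_b(x)\triangleq\sum_{k\ge x}e^{-h_b(k-x)}p_b(k).
\end{equation}

\begin{claim}\label{cl:local}
As $b\to\infty$, $m_b=t_b+O(b)$ and $\sigma_b\sim\sqrt b/h_b$. Uniformly in $x$, with $z=(x-m_b)/\sigma_b$,
\[
h_b\sigma_bA_b(x)=\phi(z)+o(1)\qquad\text{and}\qquad h_b\sigma_bA_b(x)=O(e^{-|z|/3}).
\]
\end{claim}

\begin{proof}
After tilting, the variables $i-1-U_i$ are still independent. The $i$th is geometric with ratio $e^{-h_b}$, conditioned to be less than $i$. Therefore
\[
m_b=\binom b2-\frac{b}{e^{h_b}-1}+\sum_{i=1}^b\frac{i}{e^{h_bi}-1}
=\frac{b^2}2-\frac b{h_b}+\frac{\pi^2}{6h_b^2}+O(b)=t_b+O(b).
\]
Here we compared the sum over all $i\ge1$ with the integral of the decreasing function $v/(e^v-1)$. The terms with $i>b$ contribute $O(be^{-\beta_b}/h_b)=O(b)$.

Each summand has variance $O(h_b^{-2})$ and third absolute moment $O(h_b^{-3})$. The variance is $(1+o(1))h_b^{-2}$ uniformly for $i\ge b/\sqrt{\beta_b}$, because then $h_bi\to\infty$. So $\sigma_b^2\sim b/h_b^2$, and Lyapunov's central limit theorem applies.

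The sequence $p_b$ is a convolution of log-concave sequences, so it is log-concave. By Lemma~\ref{lem:bender}, $\sigma_bp_b(k)=\phi((k-m_b)/\sigma_b)+o(1)$ uniformly in $k$. In particular, $p_b$ drops by a factor $e^{-1/2}+o(1)$ between $m_b$ and $m_b\pm\sigma_b$. Log-concavity then gives $\sigma_bp_b(k)=O(e^{-|k-m_b|/(3\sigma_b)})$. Since $h_b\to0$ and $h_b\sigma_b\to\infty$, inserting these two estimates into Eq.~\eqref{eq:A} proves the claim.
\end{proof}

\begin{lemma}\label{lem:one}
Let $Q\triangleq e^{-\rho(t)-\beta/2-1}/(\sqrt{2\pi}\,\beta)$. There are numbers $\pi_b^\pm\ge0$ with $\sum_{b\in J}\pi_b^\pm\to1$ such that, for all $b\in J$ and $|y|\le\Delta$,
\[
\pi_b^-\,Qe^{hy}\le\Prob{B=b,\ W\ge t-y}\le\pi_b^+\,Qe^{hy}.
\]
\end{lemma}

\begin{proof}
All estimates below are uniform in $b\in J$ and $|y|\le\Delta$. We have $\beta_b=\beta+o(1)$ and $h_b=h(1+O(n^{-0.2}))$, so $(h_b-h)y\to0$. Also $\sigma_b\sim\sqrt{b_*}/h$. Put $d\triangleq\beta/\sqrt{b_*}$. By Eq.~\eqref{eq:A} and Claim~\ref{cl:Z},
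\begin{equation}\label{eq:ratio}
\frac{\Prob{B=b,\ W\ge t-y}}{Qe^{hy}}=(1+o(1))\,d\,e^{-D_b(t)}\,h_b\sigma_bA_b(t-y).
\end{equation}
Let $z_b\triangleq(b_*-b)d$. We have $t-t_b=(1+o(1))b_*(b_*-b)$, and both $\Delta$ and $b$ are $o(\sigma_b)$. Hence
\[
(t-y-m_b)/\sigma_b=(1+o(1))z_b+o(1).
\]
By Eqs.~\eqref{eq:rho} and~\eqref{eq:gap}, $0\le D_b(t)=O(h(b-b_*)^2)=O(z_b^2/\beta)$.

So, by Claim~\ref{cl:local}, the ratio in Eq.~\eqref{eq:ratio} is always $O(d\,e^{-|z_b|/4})$, and it is $d(\phi(z_b)+o(1))$ when $z_b$ is bounded. Let $\pi_b^-$ and $\pi_b^+$ be its infimum and supremum over $y$. The points $z_b$ have spacing $d\to0$, and they extend to $\pm(1+o(1))n^{0.3}d$, which tends to $\pm\infty$. Both sums therefore converge to $\int\phi=1$.
\end{proof}

\subsection{The Remaining Buckets}

Define
\[
Y\triangleq\sum_{j=2}^nW_j-\mu,\qquad N'\triangleq\sum_{j=2}^nB_j,\qquad\calG\triangleq\{W_j\le L\text{ for }2\le j\le n\}.
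\]
Since $\mu=(n-1)w$, Eq.~\eqref{eq:small} gives
\begin{equation}\label{eq:Ymgf}
\E[e^{\lambda Y};\calG]\le\exp(n\lambda^2\E W^2)\qquad(0\le\lambda\le1/L).
\end{equation}

\begin{claim}\label{cl:bulk}
Uniformly for $b\in J$,
\[
\E\big[e^{hY};\ \calG,\ |Y|\le\Delta,\ N'=n-b\big]\sim\frac1{\sqrt{2\pi n}}\exp\Big(\frac5{36}nh^2-\frac\beta2-c\Big).
\]
\end{claim}

\begin{proof}
The right side is at least $n^{-O(1)}$. Dropping the condition $|Y|\le\Delta$ changes the left side by at most $e^{-h\Delta}(1+\E[e^{2hY};\calG])$. By Eq.~\eqref{eq:Ymgf} this is $\exp(-h\Delta+O(\ln^2n))$, so we may drop the condition.

Let $X\triangleq W-\frac14-\frac12(B-1)$, and define $X_j$ in the same way. All factorial moments of $B$ equal $1$. This gives $\operatorname{Cov}(W,B)=\frac12$ and $\operatorname{Var}W=\frac{11}{72}+\frac38$. Hence
\[
\E X=0,\qquad\E[X(B-1)]=0,\qquad\E X^2=\tfrac5{18}.
\]
On the event $W\le L$ we have $hX\le1$, and the complement of this event has probability $e^{-\Omega(n^{0.1})}$. Taylor expansion therefore gives
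\[
Z\triangleq\E[e^{hX};W\le L]=1+\tfrac5{36}h^2+O(h^3),\qquad\E[(B-1)e^{hX};W\le L]=O(h^2).
\]
Let $\widetilde{\mathrm{Pr}}$ be the law under which each bucket has density $Z^{-1}e^{hX}\mathbf 1_{\{W\le L\}}$. When $N'=n-b$, we have $Y=\sum_{j\ge2}X_j-(b-1)/2$. Thus
\[
\E[e^{hY};\calG,\ N'=n-b]=e^{-h(b-1)/2}\,Z^{n-1}\,\widetilde{\mathrm{Pr}}[N'=n-b].
\]
The first factor is asymptotic to $e^{-\beta/2}$. The second is asymptotic to $e^{5nh^2/36}$, because $nh^3\to0$.

The density is bounded and tends to $1$ pointwise. So under $\widetilde{\mathrm{Pr}}$ the law of $B$ tends to the Poisson law and has bounded third moments. The mean of $N'$ is $n+O(\ln^2n)$. Since $b^2/(2n)\to c$, Lemma~\ref{lem:llt} shows that the third factor is asymptotic to $e^{-c}/\sqrt{2\pi n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ins}}

Let $\calE\triangleq\{S_n\ge\mu+t,\ N_n=n\}$. Call an event \emph{negligible} if its probability is at most $\exp(-\rho(t)-\Omega(n^{0.05}))$.

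By Eq.~\eqref{eq:rho} and Claim~\ref{cl:tail}, Lemma~\ref{lem:nolarge} applies with $\psi=\rho$. Take $x=t-\Delta$ and $y=t-\frac14$. Then
\[
y\rho(x)/x=\rho(x)+(2+o(1))h\Delta=\rho(t)+(1+o(1))h\Delta.
\]
So the part of $\calE$ on which every $W_j$ is at most $t-\Delta$ is negligible.

By symmetry, it remains to study $\calE\cap\{W_1\ge t-\Delta\}$. By Claim~\ref{cl:tail} and Eq.~\eqref{eq:shift},
\[
\Prob{W_1\ge t-\Delta}\le\exp\big(-\rho(t)+O(n^{0.05}\ln n)\big).
\]
The following parts of $\calE\cap\{W_1\ge t-\Delta\}$ are negligible.
\begin{itemize}
\item \emph{$\calG$ fails.} This is independent of $W_1$ and has probability $e^{-\Omega(n^{0.1})}$.
\item \emph{$\calG$ holds and $Y>\Delta$.} This is independent of $W_1$. It has probability $e^{-\Omega(n^{0.1})}$, by Eq.~\eqref{eq:Ymgf} with $\lambda=\Delta/(2n\E W^2)$.
\item \emph{$Y<-\Delta$.} On $\calE$ this forces $W_1\ge t+\Delta$, which is negligible by Claim~\ref{cl:tail} and Eq.~\eqref{eq:shift}.
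\item \emph{$B_1\notin J$.} This is negligible by Claim~\ref{cl:tail}.
\end{itemize}
What is left is $\calE_1\triangleq\calE\cap\calG\cap\{|Y|\le\Delta,\ B_1\in J\}$. On $\calE_1$, bucket $1$ is the only bucket that costs more than $L$. So the $n$ events obtained by letting each bucket play the role of bucket $1$ are disjoint. Hence $\Prob{\calE}=n\Prob{\calE_1}$, up to the probability of a negligible event.

Condition on buckets $2,\dots,n$ and apply Lemma~\ref{lem:one} with $y=Y$. Together with Claim~\ref{cl:bulk}, this gives
\[
\Prob{\calE_1}\sim\frac{Q}{\sqrt{2\pi n}}\exp\Big(\frac5{36}nh^2-\frac\beta2-c\Big).
\]
This is at least $e^{-\rho(t)}n^{-O(1)}$, so it dominates the negligible events. By Observation~\ref{obs:poisson},
\[
\Prob{T\ge\mu+cn}\sim\frac{n}{\sqrt{2\pi}\,\beta}\exp\Big(-\rho(t)+\frac5{36}nh^2-\beta-c-1\Big).
\]
Since $\rho(t)=r(\beta)$ and $h=\beta^2e^{-\beta}$, this is the first statement of the theorem.

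In particular, $R(cn)=\rho(t)+O(\ln^2n)$. Eq.~\eqref{eq:param} gives $b_*=s(1+1/\beta+O(\beta^{-2}))$, and hence $\rho(t)=s(\beta-2+o(1))$. Finally, $\beta=\ln b_*+\ln\beta=\ln s+\ln\ln s+o(1)$.\qed

\section{Proof of Theorems~\ref{thm:quad} and~\ref{thm:blogb}}\label{sec:final}

\subsection{Quadratic Inner Algorithms}

Fix $0<\eps<c$. Suppose first that $q(v)\ge\psi(v)\triangleq\gamma'\sqrt v\ln v$ for large $v$, where $\gamma'>0$. Put $x=(c-\eps)n$. For large $n$, $\mu+cn\ge nw+x$. By Observation~\ref{obs:poisson} and Lemma~\ref{lem:nolarge} with $y=x$,
\[
\Prob{T\ge\mu+cn}\le O(\sqrt n)\big(ne^{-q(x)}+e^{-\psi(x)+O(\ln^2n)}\big).
\]
Therefore
\begin{equation}\label{eq:lower}
R(cn)\ge(\gamma'-o(1))\sqrt{(c-\eps)n}\,\ln n.
\end{equation}

Suppose next that $q(v)=O(\sqrt v\ln v)$, and put $x=(c+2\eps)n$. For a large constant $A$ we have $\Prob{B>A\sqrt n}\le e^{-q(x)}/2$. So some $b$ with $1\le b\le A\sqrt n$ satisfies $\Prob{B=b,\ W\ge x}\ge e^{-q(x)}/(2A\sqrt n)$. Let $k=n-b$. Since $W\ge0$, the Chernoff bound gives $\Prob{S_k<(w-\eps)n}=e^{-\Omega(n)}$, whereas $\Prob{N_k=k}=\Omega(n^{-1/2})$. Observation~\ref{obs:plant} with $x'=(w-\eps)n$ now gives
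\begin{equation}\label{eq:upper}
R(cn)\le q((c+2\eps)n)+O(\sqrt n).
\end{equation}

Part 2 of Theorem~\ref{thm:quad} follows from Eqs.~\eqref{eq:lower} and~\eqref{eq:upper}, by letting $\gamma'\uparrow\gamma$ and $\eps\downarrow0$.

For part 1, $W\ge v$ forces $B\ge\sqrt{v/K}$. So $q(v)=\Omega(\sqrt v\ln v)$ always holds, and Eq.~\eqref{eq:lower} applies. A deterministic algorithm meets its worst case on $b$ keys with probability at least $e^{-1}/(b!)^2$. If that worst case is $\Theta(b^2)$, then $q(v)=O(\sqrt v\ln v)$, and Eq.~\eqref{eq:upper} applies. Part 3 follows from part 2 and Lemma~\ref{lem:qs} below.\qed

\subsection{Inner Algorithms of Cost $b\log b$}

For $\theta<1/\kappa$, the function $\ln\E e^{\theta W+a(B-1)}$ is finite for all $a$, and it tends to infinity as $a\to\pm\infty$. Its Hessian is positive definite, because $W$ is not an affine function of $B$. So the minimizer $a(\theta)$ is unique and smooth, and $\Lambda''>0$.

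Let $\widetilde{\mathrm{Pr}}$ be the law under which each bucket has density $e^{\theta W+a(\theta)(B-1)-\Lambda(\theta)}$. Under this law, $B$ has mean $1$, and $W$ has mean $\Lambda'(\theta)$ and a finite exponential moment. Since $a(0)=0$, we have $\Lambda(0)=0$ and $\Lambda'(0)=w$. Hence $0<I(c)\le(w+c)/\kappa$.

\medskip\noindent\textbf{Lower bound on the rate.}
For $0\le\theta<1/\kappa$, Markov's inequality gives $\Prob{S_n\ge x,\ N_n=n}\le e^{n\Lambda(\theta)-\theta x}$. By Observation~\ref{obs:poisson}, $\liminf R(cn)/n\ge I(c)$.

\medskip\noindent\textbf{Upper bound on the rate.}
Fix $\theta\in[0,1/\kappa)$ and $y,\eps>0$ with $\Lambda'(\theta)+y-2\eps>w+c$. Let $b\triangleq\lceil yn/(\kappa\ln n)\rceil$ and $k\triangleq n-b$. The mean and the maximum of $C_b$ are both $(y+o(1))n$. By Markov's inequality, $C_b\ge(y-\eps)n$ with probability $1-o(1)$. Hence
\[
\Prob{B=b,\ W\ge(y-\eps)n}=e^{-yn/\kappa+o(n)}.
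\]
Under $\widetilde{\mathrm{Pr}}$, the event $N_k=k$ has probability $\Omega(n^{-1/2})$ by Lemma~\ref{lem:llt}. The event $|S_k-n\Lambda'(\theta)|>\eps n$ has probability $e^{-\Omega(n)}$ by the Chernoff bound. Returning to the original measure,
\[
\Prob{N_k=k,\ S_k\ge(\Lambda'(\theta)-\eps)n}\ge\exp\big(n\Lambda(\theta)-n\theta(\Lambda'(\theta)+\eps)-o(n)\big).
\]
Apply Observation~\ref{obs:plant} and let $\eps\to0$. This gives
\begin{equation}\label{eq:mix}
\limsup R(cn)/n\le\theta\Lambda'(\theta)-\Lambda(\theta)+y/\kappa.
\end{equation}
If $\Lambda'(\theta)=w+c$ has a solution, take that $\theta$ and let $y\downarrow0$. The right side then tends to $I(c)$. Otherwise $\Lambda'<w+c$ throughout, and we let $y\downarrow w+c-\Lambda'(\theta)$, which is at most $c$. The right side then tends to a value that is at most $I(c)+(1/\kappa-\theta)c$, and we let $\theta\uparrow1/\kappa$. In both cases $\limsup R(cn)/n\le I(c)$.

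\medskip\noindent\textbf{The phase transition.}
Top-down Merge Sort makes at most $b\lceil\log b\rceil-2^{\lceil\log b\rceil}+1\le b\log b-b/2+1$ comparisons~\cite[Section 5.3.1]{Knuth}. Consider any algorithm as in the second part of the theorem. The information-theoretic bound $\E C_b\ge\log b!$ shows that the first part applies with $1/\kappa=\ln2$.

Put $e_b\triangleq\E[2^{C_b}]/b!$. Then $e_0=1$, and $e_b\ge1$ by Jensen's inequality. The worst-case bound gives $e_b=O((e/\sqrt2)^b)$. Let $z=0.51$, so that $ze/\sqrt2<1$. Then
\[
\sum_{b\ge0}(b-1)e_bz^b\ge-1+\frac{z^2}{(1-z)^2}>0 .
\]
By dominated convergence, $\E e^{\theta W+a(B-1)}$ has a positive derivative in $a$ at $a=\ln z$ when $\theta$ is slightly below $\ln2$. For such $\theta$ we have $a(\theta)\le\ln z$. Using $\Prob{B=0}=1/e$, we get
\[
\Lambda'(\theta)=\frac{\E[We^{\theta W+a(\theta)B}]}{\E[e^{\theta W+a(\theta)B}]}\le e\,\E[W2^Wz^B]<\infty .
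\]
Thus $c_*\triangleq\lim_{\theta\uparrow\ln2}\Lambda'(\theta)-w$ is finite and positive. For $c<c_*$, the derivative $I'(c)$ is the solution $\theta$ of $\Lambda'(\theta)=w+c$, which increases strictly with $c$. For $c\ge c_*$, the supremum defining $I(c)$ is approached as $\theta\uparrow\ln2$, so $I$ is affine with slope $\ln2$.\qed

\section{Discussion: Comparison to Quick Sort}\label{sec:discussion}

Insertion Sort and Quick Sort have the same worst-case cost $\binom b2$. As inner algorithms, however, they give rates with leading terms $\sqrt{cn/2}\,\ln n$ and $\sqrt{3cn/2}\,\ln n$. The reason is that nearly reversing a bucket adds only a lower-order term to the exponent, whereas each extreme pivot is about as expensive as an additional key. In the calculation below, the optimum is a bucket with $2k$ keys in which the first $k$ pivots are extreme.

\begin{lemma}\label{lem:qs}
For Quick Sort with uniformly random pivots, $q(x)\sim\sqrt{3x/2}\,\ln x$.
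\end{lemma}

\begin{proof}
Let $k=\lceil\sqrt{2x/3}\,\rceil+1$ and $b=2k$. Suppose that $B=b$ and that each of the first $k$ pivots is the smallest remaining key. Then $W\ge\sum_{i\le k}(b-i)\ge x$. This event has probability at least $e^{-1}b^{-3k}$, so $q(x)\le(1+o(1))\sqrt{3x/2}\,\ln x$.

For the converse, $\Prob{B>3\sqrt x}\le\exp(-(\frac32-o(1))\sqrt x\ln x)$, and $\frac32>\sqrt{3/2}$. So we may assume that $B=b$ with $\sqrt{2x}\le b\le3\sqrt x$. The recursion tree is a binary tree with $b$ nodes. Write $|v|$ for the size of the subtree of a node $v$. A given tree occurs with probability $\prod_v1/|v|$ and costs $\sum_v(|v|-1)$.

Fix a tree of cost at least $x$, and let $k$ be the number of nodes with $|v|\ge\sqrt x/\ln x$. The other nodes cost $o(x)$ in total. The $i$th largest subtree has size at most $b-i+1$, since it contains none of the $i-1$ nodes ranked before it. Therefore
\[
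(1-o(1))x\le kb-\frac{k^2}2=\frac{(b+k)^2-(b-2k)^2}{6}\le\frac{(b+k)^2}{6}.
\]
The probability that $B=b$ and that this tree occurs is at most
\[
\frac1{b!}\Big(\frac{\ln x}{\sqrt x}\Big)^k=\exp\big(-(1-o(1))(b+k)\ln\sqrt x\big)\le\exp\big(-(1-o(1))\sqrt{3x/2}\,\ln x\big).
\]
There are only $e^{O(\sqrt x)}$ trees with at most $3\sqrt x$ nodes, and the lemma follows.
\end{proof}

We have not determined the lower-order terms for Quick Sort or in Theorem~\ref{thm:blogb}. We have also not treated biased bits, or values of $c$ that vary with $n$.

\appendix
\section{Variants of the Local Limit Theorem}\label{app:llt}

The first variant is the standard Fourier argument.

\begin{lemma}\label{lem:llt}
Consider a sequence of random vectors $V\in\mathbb Z^d$ with characteristic functions $\chi$. Associate with it numbers $M\to\infty$, centers $v_0\in\mathbb R^d$, and symmetric matrices $\Sigma$ whose eigenvalues stay in a compact subset of $(0,\infty)$. Suppose that:
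\begin{enumerate}
\item uniformly for $\omega$ in a fixed neighborhood of $0$,
\[
\chi(\omega)=(1+o(1))\exp\big(i\,v_0\cdot\omega-\tfrac12M\,\omega^{\top}\Sigma\,\omega+O(M\|\omega\|^3)\big);
\]
\item for every $\eta>0$, $\chi(\omega)=o(M^{-d/2})$ uniformly for $\eta\le\|\omega\|_\infty\le\pi$.
\end{enumerate}
Then, uniformly in $v\in\mathbb Z^d$,
\[
\Prob{V=v}=\frac{\exp\big(-(v-v_0)^{\top}\Sigma^{-1}(v-v_0)/(2M)\big)+o(1)}{(2\pi M)^{d/2}\sqrt{\det\Sigma}}.
\]
The hypotheses hold for a sum of $M$ independent copies of an integer variable, whose law may depend on $M$, if its third absolute moment is bounded and the probabilities of the values $0$ and $1$ are bounded away from zero. In that case $v_0$ is the mean of the sum and $\Sigma$ is the variance of one summand.
\end{lemma}

\begin{proof}
Write $\Prob{V=v}=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\chi(\omega)e^{-iv\cdot\omega}\,d\omega$. Choose $\eta$ so small that, for $\|\omega\|_\infty\le\eta$, the cubic term in (1) is at most half of the quadratic term. By (2), the region $\|\omega\|_\infty\ge\eta$ contributes $o(M^{-d/2})$. In the remaining region, substitute $\omega=\omega'/\sqrt M$. By dominated convergence, $\chi(\omega)e^{-iv_0\cdot\omega}$ differs from $\exp(-\frac12\omega'^{\top}\Sigma\,\omega')$ by $o(1)$ in $L^1(d\omega')$. Evaluating the Gaussian integral gives the formula.

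For sums, (1) is the Taylor expansion of the logarithm of the characteristic function of one summand. Condition (2) holds because that characteristic function is bounded away from $1$ in modulus on $\eta\le|\omega|\le\pi$.
\end{proof}

The second variant is due to Bender~\cite[Lemma 2]{Ben}.

\begin{lemma}\label{lem:bender}
Let $p_b$ be log-concave probability distributions on $\mathbb Z$ without internal zeros, with means $m_b$ and standard deviations $\sigma_b\to\infty$. If the standardized distributions converge weakly to the standard normal law, then
\[
\sup_{k\in\mathbb Z}\big|\sigma_b\,p_b(k)-\phi((k-m_b)/\sigma_b)\big|\to0 .
\]
\end{lemma}

\end{document}
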